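\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Prescribed Rates for the Missing Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berend and Kontorovich showed that the expected missing mass $\E U_t$ of $t$ samples can tend to zero arbitrarily slowly. We prove a two-sided version with optimal constants: for every positive log-convex sequence $r_t\to0$ with $r_0=1$, some distribution on $\N$ satisfies $r_t\le \E U_t\le 2r_t+1/(et)$ for all $t\ge1$. Neither constant can be lowered, however much the other is raised. If metric spaces are allowed and the log-convex rate is subexponential, the additive term can be dropped asymptotically, while the factor $2$ remains necessary.
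\end{abstract}

\section{Introduction}

\subsection{Background}

Let $P=(p_i)$ be a probability distribution on $\N$, with finite or infinite support. The \emph{missing mass} $U_t$ is the $P$-measure of the set of points that do not occur among $t$ independent draws from $P$. Its expectation is
\begin{equation}\label{eq:EU}
\E U_t=\sum_i p_i(1-p_i)^t,\qquad t=0,1,2,\ldots,
\end{equation}
where $0^0=1$. \citet{BK} studied how fast this sequence can decay. For $t\ge1$, one atom contributes at most
\begin{equation}\label{eq:atom}
\max_{0\le p\le1}p(1-p)^t=\frac{t^t}{(t+1)^{t+1}}<\frac1{et},
\end{equation}
which gives their bound $n/(et)$ for distributions on $n$ points. For infinite support there is no universal rate. By their Proposition~4, for every sequence $1>r_1>r_2>\cdots$ tending to $0$, some $P$ has $\E U_t>r_t$ for all $t\ge1$.

That proposition does not say how far above $r_t$ the missing mass has to be. We ask how closely a prescribed rate can be followed from above. Three obstacles are visible in \eqref{eq:EU}. First, $\E U_t$ is log-convex in $t$, by the Cauchy--Schwarz inequality, so only a nearly log-convex target can be followed up to constant factors. Second, $\E U_t$ is a moment sequence, and so obeys infinitely many further inequalities. Third, the coefficient of $(1-p)^t$ must be an integer multiple of $p$.

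We show that for log-convex targets, the last two obstacles together cost at most a factor of $2$ and the contribution \eqref{eq:atom} of a single atom. We also show that both costs are unavoidable.

\subsection{Related work}

Most results on $\E U_t$ lead from the distribution to the rate. \citet{Karlin} found the asymptotics for regularly varying $p_i$; see also \citet{GHP}. It follows from this work that every regularly varying sequence of index in $(-1,0)$ is asymptotic to some $\E U_t$. \citet{DGP} gave finite-sample bounds in terms of the counting function of $P$. Beyond regular variation there are particular examples, such as those in which $t\,\E U_t$ oscillates between $0$ and $\infty$ \citep{Karlin,BG}. There is also a general obstruction: infinite support prevents $t\,\E U_t$ from tending to $0$ \citep{Zhang}. Part (ii) of our Theorem~\ref{thm:sharp} rests on this known observation. \citet{CKW} used the missing mass to prove arbitrarily slow convergence in distribution learning. \citet{Debowski} treats the closely related vocabulary growth curves through their representations as mixtures.

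The approximation of log-convex functions by positive sums of exponentials, up to a constant factor, goes back to \citet{EK}. They showed that the maximum modulus $M$ of an entire function satisfies $1/6<M/N<3$ for some power series $N$ with nonnegative coefficients; see also \citet{AD}. Such arguments sum a sparse family of tangent exponentials, and the qualitative statement of our Corollary~\ref{cor:order} is in their spirit. We know of no earlier source for the optimal factor $2$, even when the coefficients are arbitrary positive numbers.

Our proof of Theorem~\ref{thm:main} is topological. It applies the lemma of \citet{KKM} to partitions of an interval, a device familiar from fair division \citep[cf.][]{Stromquist}.

\section{Main results}

A \emph{log-convex rate} is a sequence $r=(r_t)_{t\ge0}$ of positive numbers such that
\[
r_0=1,\qquad r_t^2\le r_{t-1}r_{t+1}\quad(t\ge1),\qquad r_t\to0 .
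\]

\begin{thm}\label{thm:main}
For every log-convex rate $r$, there is a distribution on $\N$ such that
\[
r_t\;\le\;\E U_t\;\le\;2r_t+\frac{t^t}{(t+1)^{t+1}}\;<\;2r_t+\frac1{et}
\qquad\text{for all }t\ge1 .
\]
\end{thm}

\begin{rem}
This contains Proposition~4 of \citet{BK}. Given $1>\eps_1>\eps_2>\cdots$ tending to $0$, fix $q\in(\eps_1,1)$. Choose integers $0=t_0<t_1<\cdots$ with nondecreasing differences and with $\eps_{t_k}<q^{k+1}$ for $k\ge1$. Interpolating the values $r_{t_k}=q^k$ geometrically gives a log-convex rate with $r_t>\eps_t$ for all $t\ge1$.
\end{rem}

Our lower bound for the factor $2$ applies to a wider class of sequences than \eqref{eq:EU}. A \emph{mixture} is a sequence
\[
G_t=\int(1-p)^t\,d\omega(p),\qquad t\ge0,
\]
where $\omega$ is a probability measure on $(0,1]$. Thus $\E U_t$ is the mixture with $\omega=\sum_ip_i\delta_{p_i}$.

\begin{thm}\label{thm:sharp}
Both constants in Theorem~\ref{thm:main} are optimal.
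\begin{itemize}
\item[(i)] For every sequence $\eps_t\to0$, there is a log-convex rate $r$, with $r_t\ge\max\{\eps_t,t^{-1/2}\}$ for all large $t$, that has the following property. If a mixture $G$ satisfies $l\,r_t\le G_t\le L\,r_t$ for all large $t$, where $l>0$, then $L\ge2l$.
\item[(ii)] The log-convex rate $r_t=(t+1)^{-2}$ is a mixture, and every distribution with $\E U_t\ge r_t$ for all large $t$ satisfies $\limsup_{t\to\infty}t\,\E U_t\ge1/e$.
\end{itemize}
Consequently, for real constants $A$ and $B$, every log-convex rate admits a distribution with
\begin{equation}\label{eq:AB}
r_t\le\E U_t\le Ar_t+\frac Bt\qquad\text{for all large }t
\end{equation}
if and only if $A\ge2$ and $B\ge1/e$.
\end{thm}

By (i), the factor $2$ is needed even among arbitrarily slow rates. Theorem~\ref{thm:main} also identifies all attainable orders of decay that are no faster than $1/t$. We write $a_t\asymp b_t$ when $a_t/b_t$ is bounded away from $0$ and $\infty$.

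\begin{cor}\label{cor:order}
Let $(r_t)_{t\ge0}$ be any positive sequence with $r_t\to0$ and $\inf_{t\ge1}tr_t>0$. Some distribution on $\N$ has $\E U_t\asymp r_t$ if and only if there is a constant $D\ge1$ such that
\begin{equation}\label{eq:D}
r_t\le D\,r_a^{(b-t)/(b-a)}\,r_b^{(t-a)/(b-a)}\qquad\text{for all integers }0\le a<t<b .
\end{equation}
\end{cor}

When the target is itself a mixture, the factor $2$ can be removed at the price of a slightly larger additive term.

\begin{prop}\label{prop:mix}
For every mixture $r$, there is a distribution on $\N$ such that
\[
r_t\le\E U_t\le r_t+\frac1{t+1}\quad\text{for all }t\ge1,
\qquad
\E U_t\le r_t+\frac1{2t}\quad\text{for all large }t .
\]
\end{prop}

\begin{rem}
Unlike Theorem~\ref{thm:main}, this proposition is not known to be sharp. By Theorem~\ref{thm:sharp}(ii), the best constant that can replace $1/2$ lies in $[1/e,1/2]$. We have not determined it.
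\end{rem}

\section{Proofs}

We prove Theorem~\ref{thm:main} in a slightly more general form, which is needed in Section~\ref{sec:metric}. A \emph{weight} is a continuous nondecreasing function $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(p)>0$ for $p>0$. Fix a weight. For a finite or infinite sequence $\p=(p_i)$ in $[0,1]$, put
\[
G_t(\p)=\sum_iw(p_i)(1-p_i)^t,
\]
and call $\p$ \emph{normalized} if $G_0(\p)=1$. When $w(p)=p$, the normalized sequences are the probability distributions, and $G_t(\p)=\E U_t$. Let
\[
m_t=\max_{0\le p\le1}w(p)(1-p)^t .
\]
Since $m_t\le\max\{w(\eta),(1-\eta)^t\}$ for every $\eta\in(0,1)$, we have $m_t\to0$.

The only external result we use is the following.

\begin{lem}[\citealp{KKM}]\label{lem:KKM}
Let $C_0,\ldots,C_N$ be closed subsets of the simplex $\{(g_0,\ldots,g_N):g_i\ge0,\ \sum_ig_i=1\}$. Suppose that every point $g$ of the simplex belongs to some $C_i$ with $g_i>0$. Then $C_0\cap\cdots\cap C_N$ is nonempty.
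\end{lem}

Let $r$ be a log-convex rate. The ratios $r_{s+1}/r_s$ are nondecreasing, and they are all less than $1$ because $r_t\to0$. Define
\[
\pi_{-1}=1,\qquad\pi_s=1-\frac{r_{s+1}}{r_s},\qquad J_s=[\pi_s,\pi_{s-1}]\qquad(s\ge0),
\]
so that $1>\pi_0\ge\pi_1\ge\cdots>0$. One may think of $J_s$ as the set of local decay rates of $r$ at time $s$. The next lemma shows that the value of $G$ at time $s$ controls the small atoms at earlier times and the large atoms at later times.

\begin{lem}\label{lem:compare}
Let $\p$ be a finite sequence in $[0,1]$, and let $z\in J_s$.
\begin{itemize}
\item[(i)] For $0\le t\le s$, we have $\displaystyle\sum_{i:\,p_i\le z}w(p_i)(1-p_i)^t\le\frac{G_s(\p)}{r_s}\,r_t$.
\item[(ii)] For $t\ge s$, we have $\displaystyle\sum_{i:\,p_i\ge z}w(p_i)(1-p_i)^t\le\frac{G_s(\p)}{r_s}\,r_t$.
\end{itemize}
\end{lem}

\begin{proof}
If $p\le z$ and $0\le j<s$, then $p\le\pi_{s-1}\le\pi_j$, that is, $1-p\ge r_{j+1}/r_j$. Hence $(1-p)^j/r_j$ is nondecreasing for $j\le s$. If $p\ge z$ and $j\ge s$, then $p\ge\pi_s\ge\pi_j$, so $(1-p)^j/r_j$ is nonincreasing for $j\ge s$. In both cases, every $p_i$ in the sum satisfies $(1-p_i)^t/r_t\le(1-p_i)^s/r_s$. Multiply by $w(p_i)$ and add.
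\end{proof}

\begin{lem}\label{lem:limit}
Let $\p^{(1)},\p^{(2)},\ldots$ be finite normalized sequences. Suppose that $\limsup_nG_t(\p^{(n)})\le b_t$ for all $t\ge1$, where $b_t\to0$. Then there is a nonincreasing normalized sequence $\p$ such that, along a subsequence, $G_t(\p^{(n)})\to G_t(\p)$ for every $t$.
\end{lem}

\begin{proof}
Arrange each $\p^{(n)}$ in nonincreasing order and extend it by zeros. Then $w(p^{(n)}_i)\le1/i$, so
\[
p_i^{(n)}\le\eta_i:=\max\{p:w(p)\le1/i\},
\]
and $\eta_i\to0$. Pass to a subsequence along which $p_i^{(n)}\to p_i$ for every $i$. By Fatou's lemma, $d:=1-\sum_iw(p_i)\ge0$. In the series
\[
1-G_t(\p^{(n)})=\sum_iw\bigl(p_i^{(n)}\bigr)\Bigl(1-\bigl(1-p_i^{(n)}\bigr)^t\Bigr),
\]
the terms with $i\ge k$ add up to at most $t\eta_k$, uniformly in $n$. We may therefore pass to the limit term by term, which gives $G_t(\p^{(n)})\to G_t(\p)+d$. Thus $d\le b_t$ for all $t\ge1$, and so $d=0$.
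\end{proof}

The main step is the following lemma. We look for atoms such that $G\ge r$ and such that, between any two consecutive nonzero atoms, there is a local decay rate of $r$ from a time at which $G=r$. At any time $t$, the atoms then split into two groups that are controlled by Lemma~\ref{lem:compare}, with at most one atom left over.

\begin{lem}\label{lem:main}
For every weight $w$ and every log-convex rate $r$, there is a nonincreasing normalized sequence $\p$ such that
\begin{equation}\label{eq:sandwich}
r_t\le G_t(\p)\le2r_t+m_t
\end{equation}
for all $t\ge1$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:limit}, with $b_t=2r_t+m_t$, it suffices to fix $T\ge1$ and to find a finite normalized sequence that satisfies \eqref{eq:sandwich} for $1\le t\le T$.

\emph{Choice of the atoms.} Fix an integer $N\ge1/w(\pi_T)$, and consider the vectors $\p=(p_1,\ldots,p_N)$ with
\[
0=:p_0\le p_1\le\cdots\le p_N\le p_{N+1}:=1 .
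\]
Let $I_i=[p_i,p_{i+1}]$ for $0\le i\le N$. The lengths $g_i=p_{i+1}-p_i$ identify the set of these vectors with the simplex of Lemma~\ref{lem:KKM}. Write $G_t=G_t(\p)$ and
\[
\delta=\delta(\p)=\min_{0\le t\le T}\frac{G_t}{r_t} .
\]
Let $Z=Z(\p)$ be the union of the following subsets of $[0,1]$:
\begin{itemize}
\item the set $\{0\}$, if $\delta\ge1$;
\item the intervals $J_s$ for those $s\in\{0,\ldots,T\}$ with $G_s/r_s=\delta$, if $\delta\le1$.
\end{itemize}
In particular, $Z$ is never empty. Let $C_i$ be the set of $\p$ for which $I_i$ meets $Z(\p)$. Explicitly,
\[
C_i=\{\delta\ge1,\ p_i=0\}\;\cup\;\bigcup_{s=0}^T\Bigl\{\frac{G_s}{r_s}=\delta\le1,\ \ p_i\le\pi_{s-1},\ \ p_{i+1}\ge\pi_s\Bigr\},
\]
so $C_i$ is closed. The intervals $I_i$ of positive length cover $[0,1]$, so one of them meets $Z$. By Lemma~\ref{lem:KKM}, there is a vector $\p$ such that
\begin{equation}\label{eq:meets}
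I_i\cap Z\ne\emptyset\qquad\text{for all }i=0,\ldots,N,
\end{equation}
including those $i$ for which $I_i$ is a single point. Fix such a $\p$.

\emph{Normalization and the lower bound.} If $\delta<1$, then $Z\subset[\pi_T,1]$, and \eqref{eq:meets} with $i=0$ gives
\begin{equation}\label{eq:first}
\delta<1\quad\Longrightarrow\quad p_1\ge\pi_T .
\end{equation}
It follows that $p_N>0$, since otherwise $\p=0$ and $\delta=0$, contrary to \eqref{eq:first}. Take $z\in I_N\cap Z$. As $z\ge p_N>0$, we have $z\in J_s$ for some $s$ with $G_s/r_s=\delta\le1$. All atoms are at most $z$, so Lemma~\ref{lem:compare}(i) with $t=0$ gives $G_0\le\delta$. On the other hand, $G_0=G_0/r_0\ge\delta$. Hence $G_0=\delta\le1$.

If $\delta<1$, then \eqref{eq:first} gives $G_0\ge Nw(\pi_T)\ge1$, a contradiction. Therefore $G_0=\delta=1$. This says that $\p$ is normalized and that $G_t\ge r_t$ for $0\le t\le T$.

\emph{The upper bound.} Let $S=\{s\in\{0,\ldots,T\}:G_s=r_s\}$, and note that $0\in S$. Fix $t\in\{1,\ldots,T\}$. Then $Z$ is the union of the nonempty compact sets
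\[
Z^-=\{0\}\cup\bigcup_{s\in S,\ s\ge t}J_s,\qquad Z^+=\bigcup_{s\in S,\ s<t}J_s .
\]
Put $a=\max Z^-$ and $b=\min Z^+$. Then $a\le\pi_{t-1}\le b$, and the open interval $(a,b)$ does not meet $Z$. We bound the contributions of three groups of atoms to $G_t$.
\begin{itemize}
\item The atoms with $p_i\le a$ contribute at most $r_t$. If $a=0$, they contribute nothing. Otherwise $a\in J_s$ for some $s\in S$ with $s\ge t$, and Lemma~\ref{lem:compare}(i) applies.
\item The atoms with $p_i\ge b$ contribute at most $r_t$. Here $b\in J_s$ for some $s\in S$ with $s<t$, and Lemma~\ref{lem:compare}(ii) applies.
\item At most one index $i$ has $a<p_i<b$. Otherwise two consecutive indices $i,i+1$ would have this property, and $I_i\subset(a,b)$ would contradict \eqref{eq:meets}. So this group contributes at most $m_t$.
\end{itemize}
Adding the three bounds gives $G_t\le2r_t+m_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
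Apply Lemma~\ref{lem:main} with $w(p)=p$, and use \eqref{eq:atom}.
\end{proof}

\begin{rem}
Apply Lemma~\ref{lem:main} with $w(p)=p/n$, and take a weak limit point on $[0,1]$ of the probability measures $\sum_iw(p_i)\delta_{p_i}$ as $n\to\infty$. The limit has no atom at $0$, because $r_t\to0$. Thus every log-convex rate $r$ admits a mixture $G$ with $r\le G\le2r$. By Theorem~\ref{thm:sharp}(i), the factor $2$ is optimal here as well.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) We make $\log r_t$ piecewise linear with long pieces. At each corner, a mixture then has to supply the full value of $r$ once for each of the two slopes.

Choose positive integers $j_1,j_2,\ldots$ with $j_{k+1}\ge4j_k$, so large that
\[
\max\{\eps_t,t^{-1/2}\}\le\exp\bigl(-1^2-2^2-\cdots-(k+1)^2\bigr)\qquad\text{for all }t\ge j_k .
\]
Put $x_k=k/j_k$, $t_0=0$ and $t_k=t_{k-1}+kj_k$. Define $r_0=1$ and
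\[
r_t=r_{t_{k-1}}e^{-x_k(t-t_{k-1})},\qquad t_{k-1}\le t\le t_k .
\]
Then $x_{k+1}\le x_k/2$ and $r_{t_k}=\exp(-1^2-\cdots-k^2)$. So $r$ is a log-convex rate. For $k\ge1$ and $t_k\le t\le t_{k+1}$, we have $r_t\ge r_{t_{k+1}}\ge\max\{\eps_t,t^{-1/2}\}$.

Suppose that a mixture $G$ satisfies $l\,r_t\le G_t\le L\,r_t$ for all large $t$. Let $k\ge2$ be so large that this holds for $t\ge t_{k-1}$, and write $\tau=t_k$ and $j=j_k$. The sequence $r$ is geometric on each of $[\tau-kj,\tau]$ and $[\tau,\tau+kj]$, and
\[
r_{\tau-j}=e^kr_\tau,\qquad r_{\tau+j}\ge e^{-k/2}r_\tau .
\]
Write $G=G^++G^-$, where $G^+$ is the integral over $\{p:1-p<e^{-3x_k/4}\}$ and $G^-$ is the integral over the complement. Since $jx_k=k$,
\[
G^-_{\tau-j}\le e^{3k/4}G_\tau\le Le^{-k/4}r_{\tau-j},
\qquad
G^+_{\tau+j}\le e^{-3k/4}G_\tau\le Le^{-k/4}r_{\tau+j}.
\]
The first estimate and H\"older's inequality give
\[
l-Le^{-k/4}\le\frac{G^+_{\tau-j}}{r_{\tau-j}}
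\le\Bigl(\frac{G^+_\tau}{r_\tau}\Bigr)^{1-1/k}\Bigl(\frac{G^+_{\tau-kj}}{r_{\tau-kj}}\Bigr)^{1/k}
\le\Bigl(\frac{G^+_\tau}{r_\tau}\Bigr)^{1-1/k}L^{1/k}.
\]
In the same way, using the times $\tau$, $\tau+j$ and $\tau+kj$, the second estimate gives
\[
l-Le^{-k/4}\le\Bigl(\frac{G^-_\tau}{r_\tau}\Bigr)^{1-1/k}L^{1/k}.
\]
As $k\to\infty$, each of $G^+_\tau/r_\tau$ and $G^-_\tau/r_\tau$ is therefore at least $l-o(1)$. Their sum is at most $L$, so $L\ge2l$.

(ii) We have $(t+1)^{-2}=\int_0^1(1-p)^t\log\frac1{1-p}\,dp$, so this rate is a mixture. If $\E U_t\ge(t+1)^{-2}$ for all large $t$, then $\E U_t$ does not decay exponentially, and the support is infinite. Enumerate the positive masses as $p_1,p_2,\ldots$ and put $t_i=\lfloor1/p_i\rfloor$. Then $t_i\to\infty$ and
\[
t_i\,\E U_{t_i}\ge t_ip_i(1-p_i)^{t_i}\to1/e .
\]

It remains to prove the last assertion. The conditions $A\ge2$ and $B\ge1/e$ are sufficient by Theorem~\ref{thm:main}. The rate in (i) has $tr_t\to\infty$. For this rate, \eqref{eq:AB} gives $r_t\le\E U_t\le Lr_t$ for every $L>A$ and all large $t$, which forces $A\ge2$. For the rate in (ii), \eqref{eq:AB} gives $\limsup_tt\,\E U_t\le B$, which forces $B\ge1/e$.
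\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
By H\"older's inequality, $\E U_t$ satisfies \eqref{eq:D} with $D=1$. So \eqref{eq:D} is necessary.

Conversely, assume \eqref{eq:D}. Let $\log\tilde r$ be the greatest convex minorant of $\log r$ on the nonnegative integers. Its value at $t$ is the infimum of $\log r_t$ and of the values at $t$ of the chords of $\log r$ with endpoints $a<t<b$. Hence $r_t/D\le\tilde r_t\le r_t$, and $\tilde r/\tilde r_0$ is a log-convex rate. Apply Theorem~\ref{thm:main} to this rate, and note that $1/(et)=O(r_t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Let $r_t=\int(1-p)^t\,d\omega(p)$, and suppose first that $\omega$ is supported in $[\eta,1]$ for some $\eta>0$. The function
\[
g(y)=\int(y-p)_+\,d\omega(p),\qquad y\ge0,
\]
is convex. It vanishes on $[0,\eta]$ and has slope $1$ on $[1,\infty)$. Put $F_0=-g$. As long as $p_1+\cdots+p_n<1$, define
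\[
p_{n+1}=\inf\{y\ge0:F_n(y)<0\},\qquad F_{n+1}(y)=F_n(y)+p_{n+1}(y-p_{n+1})_+ .
\]
The infimum is finite because the slope of $F_n$ is eventually $p_1+\cdots+p_n-1<0$. Since $F_{n+1}\ge F_n$, we have $\eta\le p_1\le p_2\le\cdots$.

The function $F_n$ is nonnegative on $[0,p_{n+1}]$ and vanishes at $p_{n+1}$. It is concave on $[p_{n+1},\infty)$ and takes negative values arbitrarily close to $p_{n+1}$, so it is nonpositive on that half-line. Thus $F_{n+1}=F_n$ on $[0,p_{n+1}]$, while
\[
F_{n+1}(y)\le p_{n+1}(y-p_{n+1})\le y^2/4\qquad\text{for }y\ge p_{n+1}.
\]
By induction, $F_n(y)\le y^2/4$ for all $n$ and all $y\ge0$.

Let $n\ge0$ be the index for which $p_1+\cdots+p_n<1\le p_1+\cdots+p_{n+1}$. Put $\rho=1-p_1-\cdots-p_n$, so that $0<\rho\le p_{n+1}$, and take $P=(p_1,\ldots,p_n,\rho)$. The function $F(y)=F_n(y)+\rho(y-\rho)_+$ is nonnegative on $[0,p_{n+1}]$. Beyond $p_{n+1}$, its right derivative is $1-g'\ge0$. Hence
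\begin{equation}\label{eq:F}
0\le F(y)\le y^2/4+\rho(y-\rho)_+\qquad\text{for all }y\ge0 .
\end{equation}
Let $\kappa_1$ be the unit mass at $1$, and for $t\ge2$ let $d\kappa_t(y)=t(t-1)(1-y)^{t-2}\,dy$ on $[0,1]$. For $t\ge1$ and $p\in[0,1]$,
\[
\int(y-p)_+\,d\kappa_t(y)=(1-p)^t,\qquad\int y^2\,d\kappa_t(y)=\frac2{t+1}.
\]
Integrating \eqref{eq:F} against $\kappa_t$ gives
\begin{equation}\label{eq:mix}
0\le\E U_t-r_t\le\frac1{2(t+1)}+\rho(1-\rho)^t\le\frac1{t+1},\qquad t\ge1 .
\end{equation}
The last step uses the equality in \eqref{eq:atom} and $(1+1/t)^t\ge2$.

For general $\omega$, apply this to the image of $\omega$ under $p\mapsto\max\{p,\eta\}$. Let $\eta\to0$ along a sequence on which $\rho$ converges. Lemma~\ref{lem:limit}, with $w(p)=p$ and $b_t=r_t+1/(t+1)$, yields a distribution that satisfies \eqref{eq:mix} for some $\rho\in[0,1]$. The term $\rho(1-\rho)^t$ is zero or exponentially small in $t$, so both assertions follow.
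\end{proof}

\section{Application: rates in metric spaces}\label{sec:metric}

Let $P$ be a Borel probability measure on a separable metric space $\X$, and let $B_\eps(x)$ be the closed ball of radius $\eps>0$ about $x$. Following \citet{BK}, let $U_t(\eps)$ be the mass of the points at distance more than $\eps$ from each of $t$ independent samples. By Fubini's theorem,
\begin{equation}\label{eq:metric}
\E U_t(\eps)=\int\bigl(1-P(B_\eps(x))\bigr)^t\,dP(x).
\end{equation}
Separability implies that $P(B_\eps(x))>0$ for almost every $x$, so this is a mixture. By Proposition~\ref{prop:mix}, it is within $1/(t+1)$ of the expected missing mass of some distribution on $\N$. Metric spaces therefore add no new orders of decay above $1/t$.

Below $1/t$ they do. Rates such as $(t+1)^{-2}$ and $e^{-\sqrt t}$ are not of the order of any discrete $\E U_t$, by the argument for Theorem~\ref{thm:sharp}(ii). The next theorem shows that they occur in $\ell_1$.

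\begin{thm}\label{thm:metric}
Let $r$ be a log-convex rate with $r_t^{1/t}\to1$. There is a Borel probability measure on the closed unit ball of $\ell_1$ such that
\[
(1-o(1))\,r_t\le\E U_t(1)\le(2+o(1))\,r_t\qquad\text{as }t\to\infty .
\]
For some such rates, the constant $2$ cannot be lowered by any choice of separable metric space, measure and radius.
\end{thm}

\begin{proof}
For $0<p<1$, put $c(p)=\inf_{t\ge0}r_t(1-p)^{-t}$. This function is nondecreasing and at most $1$, and it is positive because $r_t^{1/t}\to1$. Hence
\[
w(p)=\int_0^pc(u)\,du
\]
is a weight, and $w(p)\le p\,c(p)\le p$. In particular, $w(p)(1-p)^t\le p\,r_t$. So $m_t\le\max\{\eta r_t,(1-\eta)^t\}$ for every $\eta\in(0,1)$, and therefore $m_t=o(r_t)$. Lemma~\ref{lem:main} gives a nonincreasing normalized sequence $\p$ with
\[
r_t\le G_t(\p)\le(2+o(1))\,r_t .
\]
All $p_i$ are positive, since otherwise $G_t(\p)$ would decay exponentially. Also $p_i\to0$, because $\sum_iw(p_i)=1$.

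Choose $k\ge1$ such that $p_k<1/2$ and $\mu:=\sum_{i\ge k}w(p_i)\le1/2$. Let $e_0,e_1,\ldots$ be the standard basis of $\ell_1$. For $i\ge k$, put
\[
d_i=p_i-w(p_i)\in[0,1/2),\qquad v_i=(1-d_i)e_i .
\]
Let $P$ consist of an atom of mass $w(p_i)$ at each $v_i$, together with length measure on the segment $\{ue_0:0\le u\le1-\mu\}$.

Distinct points $v_i$ are more than $1$ apart, and $\|v_i-ue_0\|_1\le1$ exactly when $u\le d_i$. Therefore
\[
P(B_1(v_i))=w(p_i)+d_i=p_i .
\]
A unit ball centered on the segment contains the whole segment, so its mass is at least $1/2$. By \eqref{eq:metric},
\[
0\le\E U_t(1)-\sum_{i\ge k}w(p_i)(1-p_i)^t\le2^{-t}.
\]
The $k-1$ omitted terms of $G_t(\p)$ also decay exponentially. Hence $\E U_t(1)=G_t(\p)+o(r_t)$, which proves the first assertion.

The rates in Theorem~\ref{thm:sharp}(i) satisfy $r_t^{1/t}\to1$. Since \eqref{eq:metric} is always a mixture, they prove the second assertion.
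\end{proof}

\begin{rem}
The measure above is carried by a single ball of radius $1$, although its rate may be arbitrarily slow. So the covering number $N(\eps)$ at the radius $\eps$ itself does not control $\E U_t(\eps)$. This already happens in finite spaces. If $\X=\{0,e_1,\ldots,e_n\}\subset\ell_1$ and $P$ is uniform on $e_1,\ldots,e_n$, then $N(1)=1$ and $\E U_t(1)=(1-1/n)^t$. The bound $N(\eps)/(et)$ in Theorem~8 of the arXiv version of \citet{BK} should thus be read with $N(\eps/2)$, as in \citet[Section~3.4]{DGP}.
\end{rem}

\end{document}
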